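\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\At}{\tilde{A}_{\tau}}
\newcommand{\Bt}{\tilde{B}_{\tau}}
\newcommand{\lmin}{\lambda_{\min}(P)}
\newcommand{\lmax}{\lambda_{\max}(P)}

\title{\LARGE \bf
A Short Proof that Detectability LMIs Are Preserved\\
under Consistent Discretization
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The detectability of a nonlinear system can be certified through linear
matrix inequalities (LMIs) on its linearizations. Siriya, Schiller, Lopez,
and M\"uller proved that a continuous-time certificate of this kind yields
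an explicit discrete-time one for all sufficiently small sampling periods,
provided that the linearizations of the vector field are bounded and those
of the discretized model are consistent with them. In this paper, we give a
simpler proof of their theorem, with the same hypotheses and constants. We
write the linearized model as a difference quotient and expand one square.
A single scalar estimate then replaces the three matrix estimates of the
original proof. Under the same boundedness and consistency hypotheses, the
argument also gives a smaller error constant and applies to arbitrary
quadratic supply rates for the linearized dynamics. A linear example shows
the role of the bound on the sampling period.
\end{abstract}

\section{Introduction}

A state estimator can succeed only if inputs and outputs carry enough
information about the state. For nonlinear systems, this requirement is
commonly expressed as \textit{incremental input/output-to-state stability}
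(i-IOSS), see \cite{sontag,allan}. Sufficient conditions for i-IOSS in
terms of linear matrix inequalities (LMIs) are available for discrete-time
(DT) systems \cite{schillerDT} and for continuous-time (CT) systems
\cite{schillerCT}. Since plants are typically modeled in continuous time
while estimators use an approximate discrete-time (ADT) model, one would
like to pass from the CT conditions to the DT ones without solving new LMIs.

The behavior of Lyapunov-type inequalities under fast sampling has been
studied at length. Stabilization by means of approximate models is treated
in \cite{nesic}, and dissipation inequalities under controller emulation in
\cite{laila}. For contracting Lipschitz vector fields, step sizes at which
the Euler method contracts are given in \cite{cisneros,jafarpour}. For the
detectability LMIs, the passage from CT to DT was established by Siriya,
Schiller, Lopez, and M\"uller \cite[Thm.~1]{siriya}. Their proof, the only
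one we know of, treats the ADT model as a perturbation of the Euler model.
It expands the resulting block matrix into four products, bounds these in
three separate matrix inequalities, and recombines the bounds. Our
contributions are as follows.

Firstly, we prove \cite[Thm.~1]{siriya} at full strength without the Euler
model or the splitting. We compare the difference quotient of the quadratic
storage function directly with its CT derivative. One application of the
Cauchy--Schwarz inequality bounds the gap between them by exactly the
constant of \cite{siriya}, and no external result is needed. Secondly, we
observe that the supply rate does not enter this comparison. Under the same
boundedness and consistency hypotheses, the argument therefore covers any
quadratic supply rate for the linearized dynamics, and a change of
normalization lowers the constant. Lastly, we give an example in which the
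bound on the sampling period is tight in a limiting sense.

The tools we use are classical. Writing a DT model through its difference
quotient is the delta-operator formulation of Middleton and Goodwin
\cite{middleton} (see \cite{lennartson} for its use in LMIs), and
\cite{siriya} itself interprets consistency in these terms. Expanding a
squared norm along one step is the standard analysis of the forward step
method, see \cite{ryu} and \cite[Thm.~3.4]{cisneros}. What we add is the
observation that this computation, applied to the difference quotient of a
general scheme, already gives the whole theorem.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces.
The sets $\mathbb{S}_+^n$ and $\mathbb{S}_{++}^n$ consist of the symmetric
positive semidefinite and positive definite $n\times n$ matrices. For
$P\in\mathbb{S}_+^n$, we put $\|v\|_P^2:=v^\top Pv$, and $\lmin$, $\lmax$
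are the extreme eigenvalues of $P$. The class $\mathcal{K}$ contains the
continuous, strictly increasing functions on $[0,\infty)$ that vanish at
zero.

\section{Problem Setup} \label{sec:setup}

We adopt the setting of \cite{siriya}. The CT system and its family of ADT
systems, indexed by the sampling period $\tau>0$, are
\begin{align}
    \dot{x} &= f(x,u,d), & y &= h(x,u,d), \label{eq:ct}\\
    x^+ &= F_\tau(x,u,d), & y &= h(x,u,d). \label{eq:dt}
\end{align}
Here $x\in\R^n$ is the state, $u\in\R^q$ the input, $d\in\R^m$ a
time-varying parameter, and $y\in\R^p$ the output. The scheme that produces
$F_\tau$ is left unspecified.

\begin{assumption} \label{ass:diff}
    The maps $f$, $h$, and $F_\tau$ (for every $\tau>0$) are continuously
    differentiable.
\end{assumption}

We denote the Jacobians by
\begin{align*}
    A &:= \partial_x f, & C &:= \partial_x h, & \At &:= \partial_x F_\tau,\\
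    B &:= \partial_u f, & D &:= \partial_u h, & \Bt &:= \partial_u F_\tau,
\end{align*}
and suppress their argument $(x,u,d)$. This argument ranges over an
arbitrary set
$\Z=\mathcal{X}\times\mathcal{U}\times\mathcal{D}\subseteq
\R^n\times\R^q\times\R^m$.

\begin{definition}[CT LMI conditions \cite{schillerCT}] \label{def:ct}
    System \eqref{eq:ct} satisfies the \emph{CT LMI conditions} on $\Z$
    with $P\in\mathbb{S}_{++}^n$, $Q\in\mathbb{S}_{++}^q$,
    $R\in\mathbb{S}_{++}^p$, and $\kappa>0$ if, everywhere on $\Z$,
    \begin{equation*}
        \begin{bmatrix}
            PA+A^\top P+\kappa P-C^\top RC & PB-C^\top RD\\
            B^\top P-D^\top RC & -D^\top RD-Q
        \end{bmatrix}\preceq 0 .
    \end{equation*}
\end{definition}

\begin{definition}[DT LMI conditions \cite{schillerDT}] \label{def:dt}
    For a given $\tau>0$, system \eqref{eq:dt} satisfies the \emph{DT LMI
    conditions} on $\Z$ with $P\in\mathbb{S}_{++}^n$,
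    $\tilde Q\in\mathbb{S}_{+}^q$, $\tilde R\in\mathbb{S}_{+}^p$, and
    $\eta\in[0,1)$ if, everywhere on $\Z$,
    \begin{equation*}
        \begin{bmatrix}
            \At^\top P\At-\eta P-C^\top\tilde RC &
            \At^\top P\Bt-C^\top\tilde RD\\
            \Bt^\top P\At-D^\top\tilde RC &
            \Bt^\top P\Bt-\tilde Q-D^\top\tilde RD
        \end{bmatrix}\preceq 0 .
    \end{equation*}
\end{definition}

Evaluated at a vector $(v,w)\in\R^n\times\R^q$, the two LMIs read
\begin{align}
    2v^\top P(Av+Bw) &\le -\kappa\|v\|_P^2+\|w\|_Q^2 \nonumber\\
    &\quad+\|Cv+Dw\|_R^2, \label{eq:ctform}\\
    \|\At v+\Bt w\|_P^2 &\le \eta\|v\|_P^2+\|w\|_{\tilde Q}^2 \nonumber\\
    &\quad+\|Cv+Dw\|_{\tilde R}^2. \label{eq:dtform}
\end{align}
Each LMI is equivalent to the corresponding inequality holding for all
$(v,w)$.

\begin{remark}
    If $\Z$ is convex and $h$ is affine in $(x,u)$, the DT LMI conditions
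    make $\|x-\tilde x\|_P^2$ an i-IOSS Lyapunov function on $\Z$
    \cite[Cor.~3]{schillerDT}. This is the link to detectability. Neither
    of these two hypotheses is needed below.
\end{remark}

\section{Results} \label{sec:results}

In Sec.~\ref{sec:main}, we state the theorem of \cite{siriya} and explain
the simplification. Sec.~\ref{sec:more} records a refinement that comes
from the same argument. The proofs are given in the appendix.

\subsection{From the CT to the DT LMI conditions} \label{sec:main}

The discretization scheme enters only through the following property.

\begin{definition}[Consistency \cite{siriya}] \label{def:cons}
    The linearizations $(\At,\Bt)$ are \emph{consistent} with $(A,B)$ on
    $\Z$, with $\rho\in\mathcal{K}$ and $\tau_0>0$, if
    \begin{equation*}
        \max\left\{\left\|\frac{\At-I_n}{\tau}-A\right\|,
        \left\|\frac{\Bt}{\tau}-B\right\|\right\}\le\rho(\tau)
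    \end{equation*}
    everywhere on $\Z$ for all $\tau\in(0,\tau_0]$.
\end{definition}

\begin{theorem}[{\cite[Thm.~1]{siriya}}] \label{thm:main}
    Let Ass.~\ref{ass:diff} hold, and assume that on $\Z$:
    \begin{enumerate}
        \item $\|[\,A\;\;B\,]\|\le L_f$ for some $L_f>0$;
        \item $(\At,\Bt)$ is consistent with $(A,B)$, with
        $\rho\in\mathcal{K}$ and $\tau_0>0$;
        \item \eqref{eq:ct} satisfies the CT LMI conditions with $P$, $Q$,
        $R$, and $\kappa$.
    \end{enumerate}
    Put $\chi:=\lmax/\lmin$ and
    \begin{align}
        \alpha(\tau) &:= \chi\big(4\rho(\tau)(1+\tau L_f+\tau\rho(\tau))
            +\tau L_f^2\big), \label{eq:alpha}\\
        \tau_1 &:= \min\{1/\kappa,\ \tau_0,\ \alpha^{-1}(\kappa)\}.
            \label{eq:tau1}
    \end{align}
    Then, for every $\tau\in(0,\tau_1)$, system \eqref{eq:dt} satisfies
    the DT LMI conditions on $\Z$ with the same $P$ and with
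    \begin{equation} \label{eq:data}
    \begin{aligned}
        \tilde Q(\tau) &:= \tau\big(Q+\alpha(\tau)\lmin I_q\big)
            \in\mathbb{S}_{++}^q,\\
        \tilde R(\tau) &:= \tau R\in\mathbb{S}_{++}^p,\\
        \eta(\tau) &:= 1+\tau(\alpha(\tau)-\kappa)\in(0,1).
    \end{aligned}
    \end{equation}
\end{theorem}

The function $\alpha$ is of class $\mathcal{K}$ and is unbounded because
$L_f>0$, so $\alpha^{-1}(\kappa)$ is well defined. Completing the square in
\eqref{eq:alpha} gives
\begin{equation} \label{eq:square}
    \alpha(\tau)=\chi\big(4\rho(\tau)+\tau(L_f+2\rho(\tau))^2\big),
\end{equation}
and this form suggests the proof. One step of the linearized ADT system
moves $v$ to $v+\tau s$, where $s$ is the difference quotient. The change
in $\|v\|_P^2$ per unit time is then $2v^\top Ps+\tau\|s\|_P^2$. It departs
from the CT derivative in two ways: $s$ is not exactly the CT velocity, and
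there is a quadratic term. These account for the two summands in
\eqref{eq:square}.

\begin{remark}
    The proof in \cite{siriya} introduces the residual $F_\tau-x-\tau f$
    and separately bounds the Euler product, the two mixed products, and
    the residual product. This spreads the square in \eqref{eq:square}
    over three matrix estimates. Keeping $s$ in one piece makes the
    residual, the four-term expansion, and the recombination unnecessary.
    The two closing observations, $\lmin I_n\preceq P$ and
    $\eta(\tau)\in(0,1)$, are common to both proofs.
\end{remark}

\subsection{General supply rates and a smaller constant} \label{sec:more}

The comparison just described involves neither the output nor the matrices
$Q$ and $R$. Carrying it out in the norm weighted by $P$ gives the
following result, which plays no part in the proof of Thm.~\ref{thm:main}.

\begin{proposition} \label{prop:general}
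    Let Ass.~\ref{ass:diff} and conditions~1--2 of Thm.~\ref{thm:main}
    hold, and let $P\in\mathbb{S}_{++}^n$ and $\kappa\in\R$. Let
    $\sigma(v,w)$ be a quadratic form, possibly indefinite and dependent
    on $(x,u,d)$, such that
    \begin{equation} \label{eq:supply}
        2v^\top P(Av+Bw)\le-\kappa\|v\|_P^2+\sigma(v,w)
    \end{equation}
    on $\Z$ for all $(v,w)$. With $\chi:=\lmax/\lmin$, put
    \begin{equation*}
        \hat\alpha(\tau):=2\sqrt{2\chi}\,\rho(\tau)
        +\tau\chi\big(L_f+\sqrt2\,\rho(\tau)\big)^2 .
    \end{equation*}
    Then, on $\Z$, for all $\tau\in(0,\tau_0]$ and all $(v,w)$,
    \begin{multline} \label{eq:general}
        \|\At v+\Bt w\|_P^2
        \le\big(1+\tau(\hat\alpha(\tau)-\kappa)\big)\|v\|_P^2\\
        +\tau\sigma(v,w)+\tau\hat\alpha(\tau)\lmin\|w\|^2 .
    \end{multline}
    In particular, Thm.~\ref{thm:main} remains true when $\alpha$ is
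    replaced by $\hat\alpha$ in \eqref{eq:tau1} and \eqref{eq:data}.
\end{proposition}

Since $\chi\ge1$, we have $\hat\alpha(\tau)<\alpha(\tau)$ for all $\tau>0$.
The coefficient of the leading consistency term drops from $4\chi$ to
$2\sqrt{2\chi}$, which matters most when $P$ is ill conditioned.

\section{Example}

We illustrate the restriction $\tau<\alpha^{-1}(\kappa)$ on a damped
oscillator whose output contains only noise:
\begin{equation*}
    \dot x=Ax,\qquad y=u,\qquad
    A=\begin{bmatrix}-1&2\\-2&-1\end{bmatrix}.
\end{equation*}
Here $B=0$, $C=0$, $D=1$, $A+A^\top=-2I_2$, and $A^\top A=5I_2$. Thus
conditions~1 and~3 of Thm.~\ref{thm:main} hold globally with $L_f=\sqrt5$,
$P=I_2$, $Q=R=1$, and $\kappa=2$. For the Euler model, $\At=I_2+\tau A$ and
$\Bt=0$, so condition~2 holds with $\tau_0=1$ and
$\rho(\tau)=\varepsilon\tau$ for any $\varepsilon>0$. As
$\varepsilon\to0$, we obtain $\alpha(\tau)\to5\tau$, and therefore
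\begin{equation*}
    \eta(\tau)\to1-2\tau+5\tau^2,\qquad \tau_1\to2/5 .
\end{equation*}
The limiting factor is the classical one for the forward step method
\cite{ryu,cisneros}.

Both limits are exact, because $\|\At v\|^2=(1-2\tau+5\tau^2)\|v\|^2$ for
all $v$. For $\tau\ge2/5$, this factor is at least one, so $\At^k$ does not
tend to zero as $k\to\infty$. On the other hand, \eqref{eq:dtform} with
$w=0$ and $\eta<1$ would force $\At^k\to0$. Hence the DT LMI conditions
fail for every choice of $P$, $\tilde Q$, $\tilde R$, and $\eta$ once
$\tau\ge2/5$. As $2/5<\min\{1/\kappa,\tau_0\}$, the term
$\alpha^{-1}(\kappa)$ cannot be dropped from \eqref{eq:tau1}.

\section{Conclusion}

We have reproved the theorem of \cite{siriya}, with unchanged hypotheses
and constants, from one scalar estimate on the difference quotient of the
storage function. For bounded and consistent linearizations, the same
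estimate transfers linearized dissipation inequalities with any quadratic
supply rate, and it yields a smaller constant. The argument uses that $P$
is constant. Extending it to state-dependent matrices would require control
of the change in $P$ over one step, which we have not addressed.

\appendix

\begin{proof}[Proof of Thm.~\ref{thm:main}]
    Fix $\tau\in(0,\tau_1)$ and a point of $\Z$, and write $\rho$,
    $\alpha$ for $\rho(\tau)$, $\alpha(\tau)$. By homogeneity, it suffices
    to prove \eqref{eq:dtform} when $\|v\|^2+\|w\|^2=1$. Define the CT
    velocity and the difference quotient
    \begin{equation} \label{eq:gs}
        g:=Av+Bw,\qquad s:=\frac{\At-I_n}{\tau}\,v+\frac{\Bt}{\tau}\,w .
    \end{equation}
    Condition~2 gives $\|s-g\|\le\rho(\|v\|+\|w\|)\le2\rho$, so that
    $\|s\|\le L_f+2\rho$ by condition~1. Expanding the square, and then
    using the Cauchy--Schwarz inequality and \eqref{eq:square}, we get
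    \begin{align}
        &\frac{\|v+\tau s\|_P^2-\|v\|_P^2}{\tau}-2v^\top Pg \nonumber\\
        &\qquad=2v^\top P(s-g)+\tau\|s\|_P^2 \label{eq:identity}\\
        &\qquad\le\lmax\big(4\rho+\tau(L_f+2\rho)^2\big)
            =\alpha\lmin \nonumber\\
        &\qquad\le\alpha\big(\|v\|_P^2+\lmin\|w\|^2\big), \nonumber
    \end{align}
    where the last line uses $\lmin\|v\|^2\le\|v\|_P^2$. Adding
    \eqref{eq:ctform} and multiplying by $\tau$ yields
    \begin{multline*}
        \|v+\tau s\|_P^2\le\big(1+\tau(\alpha-\kappa)\big)\|v\|_P^2\\
        +\tau\big(\|w\|_Q^2+\alpha\lmin\|w\|^2\big)+\tau\|Cv+Dw\|_R^2 .
    \end{multline*}
    Since $v+\tau s=\At v+\Bt w$, this is \eqref{eq:dtform} with the data
    \eqref{eq:data}. Finally, $0<\tau<\tau_1$ implies
    $0<\alpha<\kappa<1/\tau$. Hence $\eta(\tau)\in(0,1)$, and
    $\tilde Q(\tau)$ and $\tilde R(\tau)$ are positive definite.
\end{proof}

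\begin{proof}[Proof of Prop.~\ref{prop:general}]
    Fix $\tau\in(0,\tau_0]$ and a point of $\Z$, and define $g$ and $s$ by
    \eqref{eq:gs}. This time, normalize so that
    $\|v\|_P^2+\lmin\|w\|^2=1$. Then $\|v\|_P\le1$ and
    $\|v\|^2+\|w\|^2\le1/\lmin$, whence $\|v\|+\|w\|\le\sqrt{2/\lmin}$.
    As $\|\cdot\|_P\le\sqrt{\lmax}\,\|\cdot\|$, conditions~1--2 give
    \begin{equation*}
        \|g\|_P\le\sqrt{\chi}\,L_f,\qquad
        \|s-g\|_P\le\sqrt{2\chi}\,\rho(\tau).
    \end{equation*}
    The right-hand side of the identity \eqref{eq:identity} is therefore
    at most
    \begin{equation*}
        2\|v\|_P\|s-g\|_P+\tau\big(\|g\|_P+\|s-g\|_P\big)^2
        \le\hat\alpha(\tau).
    \end{equation*}
    By the normalization, this bound equals
    $\hat\alpha(\tau)(\|v\|_P^2+\lmin\|w\|^2)$. Adding \eqref{eq:supply}
    and multiplying by $\tau$ gives \eqref{eq:general}, which extends to
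    all $(v,w)$ by homogeneity.

    For the last claim, take $\sigma(v,w)=\|w\|_Q^2+\|Cv+Dw\|_R^2$. The
    function $\hat\alpha$ is an unbounded member of $\mathcal{K}$, and
    $0<\tau<\min\{1/\kappa,\hat\alpha^{-1}(\kappa)\}$ implies
    $0<\hat\alpha(\tau)<\kappa<1/\tau$. So the data \eqref{eq:data}, formed
    with $\hat\alpha$, lie in the stated sets.
\end{proof}

\end{document}
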